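# The Optimal Error Probability of Decoding over Polynomially Many Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random $q$-ary word is sent through $t$ independent deletion channels with deletion probability $p$. We study the smallest expected Levenshtein distance per symbol that a decoder can achieve. For fixed $q$ and $\varepsilon>0$, as the word length tends to infinity and then $p\to0$, we determine this quantity up to a factor $1+o(1)$, uniformly for $2\le t\le p^{-3+\varepsilon}$. Earlier matching bounds required $t=O(1/p)$ and left a constant factor in the exponent undetermined. Beyond that range the decay in $t$ is no longer exponential: if $tp\to\infty$ and $t\le p^{-3+\varepsilon}$, the optimal error probability is $\exp\big(-(1+o(1))\sqrt{t\ln q/(2p)}\big)$. For two channels the same formula gives $\big(\frac{3q-1}{q-1}+\frac4{q^2-1}+o(1)\big)p^2$, which corrects the approximation of Sabary, Yaakobi, and Yucovich.

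## I. Introduction

In *trace reconstruction*, an unknown word has to be recovered from the outputs of several deletion channels [3], [4]. Most of the literature asks how many outputs are needed for exact recovery. For worst-case words and a fixed deletion probability, this number was recently shown to be at most quasipolynomial [5] and more than polynomial [6]. In DNA storage the number of copies is usually given, and one asks instead how close to the transmitted word a decoder can get.

Sabary, Yaakobi, and Yucovich [1] considered this question for two channels. They identified runs and alternating sequences as the dominant sources of error, and approximated the error probability of maximum-likelihood (ML) decoding by $\frac{3q-1}{q-1}p^2$. In [2] this expression appears as an asymptotic lower bound for a degraded ML decoder. The information rate of this model was studied in [7].

For binary words and $t=O(1/p)$ channels, Chen, De, Lee, Servedio, and Sinha [8] proved that the optimal error probability is $(tp)^{\Theta(t)}$. They posed the range $t=\omega(1/p)$ as an open problem. Chase and Peres [9] showed that, for fixed $p$, error probability $\delta$ can be reached with $\exp(O(\log^{1/3}(1/\delta)))$ channels.

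We show that for a long uniformly random word, fixed $q$ and $\varepsilon$, $p\to0$, and all $2\le t\le p^{-3+\varepsilon}$, the optimal error probability is
$$(1+o(1))\,(1+\kappa_t)\sum_{r\ge1}\frac{(q-1)^2}{q^{r+1}}\ \mathbb E\min\Big\{1,\ q\prod_{j=1}^t\frac{K_j}{rp}\Big\}.$$
Here the $K_j$ are independent $\mathrm{Bin}(r,p)$ variables, and the sum measures the difficulty of estimating run lengths. The explicit number $\kappa_t\le2^{-t+o(t)}$ accounts for alternating sequences. This is Theorem 14.

Theorem 15 evaluates the formula when $t$ is constant and when $tp$ tends to zero, to a positive constant, or to infinity. The last case answers the question of [8] for $p\to0$ and $t\le p^{-3+\varepsilon}$. For $t\le p^{-1+\eta}$, with $\eta>0$ fixed, the optimum is attained by ML decoding over the shortest common supersequences, as described in [1]. For larger $t$ we use a different decoder and make no claim about ML decoding.

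Several of our tools have earlier sources. Run lengths drive the lower bound of [8]. Majority alignment with a separate treatment of long runs is due to [3]. Anchors were used in [4], [9], and the rigidity of optimal alignments of random words in [10]. The new difficulty is to align the outputs without losing even a constant factor in an error probability that is smaller than every power of $p$. We do so with run-length samples that never exceed the true ones, and whose mean deficit is small (Lemma 5) and harmless (Claim 2).

Section II fixes the notation and Section III collects basic facts. Section IV proves the lower bound. Sections V and VI analyze the two decoders. Section VII combines these results, and Section VIII lists open problems.

## II. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$. We write $y\preceq x$ if $y$ is a subsequence of $x$, and $\mathsf{Emb}(x;y)$ for the number of embeddings. For $\mathbf y=(y_1,\dots,y_t)$ let $\mathsf{Emb}(x;\mathbf y)=\prod_j\mathsf{Emb}(x;y_j)$. The distance $d_L$ counts insertions and deletions. A *run* is a maximal constant interval. A word $w=abab\cdots$ with $a\neq b$ and $|w|\ge2$ is *alternating*, and $\bar w=baba\cdots$ has the same length.

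The channel deletes every symbol independently with probability $p$, so
$$\Pr(y\mid x)=p^{|x|-|y|}(1-p)^{|y|}\mathsf{Emb}(x;y).$$
Let $X$ be uniform in $\Sigma_q^n$, with outputs $\mathbf Y=(Y_1,\dots,Y_t)$. Let $n_j(i)$ be the number of the first $i$ symbols that survive channel $j$. The *optimal error probability* is
$$\mathsf{P_{err}}(n,q,p,t)=\min_{\mathcal D}\tfrac1n\,\mathbb E\,d_L(X,\mathcal D(\mathbf Y)),$$
where the decoder knows $n$ and $p$ and may output any word.

The *rate* of a count or cost is the upper limit, as $n\to\infty$, of its expectation divided by $n$. Runs of length $r$ have rate $\nu_r=(q-1)^2q^{-r-1}$. For such a run we always write $\mu=rp$. We let $K_j\sim\mathrm{Bin}(r,p)$ be its number of deletions in channel $j$, and $S_j=r-K_j$. Define
$$Z_k(\mathbf s)=q\prod_{j=1}^t\frac{(k-s_j)_+}{kp},\qquad \phi_r=\mathbb E\min\{1,Z_r(\mathbf S)\},\qquad \mathsf{P_{run}}=\sum_{r\ge1}\nu_r\phi_r,$$
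and put $\Lambda=-\ln\mathsf{P_{run}}$. If $\Pr_r$ denotes the law of $\mathbf S$ for length $r$, then
$$\nu_{r-1}\Pr\nolimits_{r-1}(\mathbf s)=Z_r(\mathbf s)\,\nu_r\Pr\nolimits_r(\mathbf s).\tag{1}$$

Let $M$ be an integer random variable with $\Pr(M\ge m)=q^{-2(m-1)}$ for $m\ge1$, and set
$$A_t=\sum_{k=1}^{t-1}\binom tk\big(2\,\mathbb EM^k-1\big),\qquad B_t=\sum_{r\ge1}\nu_rr^t,\qquad\kappa_t=A_t/B_t.$$

All asymptotic statements refer to a sequence $p\to0$ with $t=t(p)\ge2$, the limit $n\to\infty$ being taken first. By passing to subsequences, we assume that $t$ is constant or tends to infinity. The positive constants $c,C$ depend only on $q$ and on the fixed exponents.

## III. Runs, Alternating Sequences, and Embeddings

We begin with a single run. Let $K\sim\mathrm{Bin}(r,p)$, $\mu'=(r-1)p$, and
$$g_r=1-(1-p)^r,\qquad\beta_r=\frac{\mu}{1+\mu'},\qquad\alpha_r=\frac{\mathbb E(K-1)_+}{\mu'}\quad(r\ge2).$$

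**Claim 1.** *For small $p$:*

- *(a) $\frac12\beta_r^t\le\phi_r\le g_r^t$, and $\phi_r=g_r^t$ if $\mu\le1$.*
- *(b) $\phi_r\le\sqrt q\,\exp\big(-\frac t{20(1+\mu)}\big)$.*
- *(c) $\alpha_r\le\beta_r\big(1-\frac1{4(1+\mu)^2}\big)$ for $r\ge2$.*

*Proof.* Let $V=\prod_jK_j/\mu$ and $\rho=\mathbb E\sqrt{K/\mu}$.

(a) We have $\Pr(V>0)=g_r^t$, and $V>0$ implies $V\ge1$ when $\mu\le1$. By Cauchy–Schwarz, $\rho^{2t}\le\mathbb E\min\{1,V\}\,\mathbb E\max\{1,V\}\le2\phi_r$. By Hölder's inequality, $\rho^2\ge\mu^2/\mathbb EK^2=\beta_r$.

(b) We have $\phi_r\le\sqrt q\rho^t$. If $\mu\le1$, then $\rho^2\le g_r\le3/4$. Otherwise, the inequality $\sqrt{1+y}\le1+\frac y2-\frac{y^2}8+\frac{y^3}{16}$ with $y=K/\mu-1$ gives $\rho\le1-\frac{1-p}{16\mu}$.

(c) For $r\le5$, use $\alpha_r\le\binom r2p^2/\mu'=\mu/2$. For $r\ge6$, use $\mathbb E(K-1)_+=\mu-g_r\le\mu-1+e^{-\mu}$ to obtain
$$\frac{\alpha_r}{\beta_r}\le\Big(1-\frac{1-(1+\mu)e^{-\mu}}{\mu^2}\Big)\Big(1+\frac1{(r-1)(1+\mu)}\Big).$$
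Since $e^\mu\ge1+\mu+\mu^2/2$, the first factor is at most $1-\frac1{2(1+\mu)^2}$. In the second factor, $r-1\ge4(1+\mu)$. ∎

Apply (a) with $r=\lceil\sqrt{t/p}\rceil$ and with $r=t$, and apply (b) to $r\le1/p$. This gives
$$c\min\{t,1/p\}-C\le\Lambda\le\min\Big\{C\sqrt{t/p},\ \ t\ln\Big(q+\frac q{tp}\Big)+C\Big\}.\tag{2}$$
Hence, if $W=O(\Lambda)$ and $2\le r\le W+2$, then
$$\alpha_r^t\le2\phi_r\Delta,\qquad\text{where }\Delta=\exp\Big(-\frac t{4(1+(W+2)p)^2}\Big)\le e^{-c\min\{t,1/p\}}.\tag{3}$$
The identity $\mathbb E[Kf(K)]=\mu\,\mathbb Ef(K'+1)$, with $K'\sim\mathrm{Bin}(r-1,p)$, shows that for a run of length $r$,
$$\mathbb E\big[Z_r(\mathbf S)/Z_{r+1}(\mathbf S)\big]=\alpha_{r+1}^t,\qquad\mathbb E\big[1/Z_{r+2}(\mathbf S)\big]=\alpha_{r+2}^t/q.\tag{4}$$

For constant $t$, Claim 1(a) and dominated convergence give $\mathsf{P_{run}}=(1+o(1))B_tp^t$. For $t\to\infty$ and fixed $z>1$, we have $\sum_rr^tz^{-r}=e^{o(t)}(t/(e\ln z))^t$. Since $A_t\le2\,\mathbb E(M+1)^t$, it follows that $\kappa_t\le2^{-t+o(t)}$. Comparing $\mathsf{P_{run}}$ with $B_tp^t$ and with its term $r=\lceil t/\ln q\rceil$ gives
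$$\mathsf{P_{run}}=e^{o(t)}\Big(\frac{tp}{e\ln q}\Big)^t\qquad(t\to\infty,\ tp\to0).\tag{5}$$

The next claim bounds the effect of overcounting the deletions in a run.

**Claim 2.** *Let $\sigma_1,\dots,\sigma_t$ be independent nonnegative integer variables of mean $\theta$, independent of $\mathbf S$. Then*
$$\mathbb E\min\{2,Z_r(\mathbf S-\boldsymbol\sigma)\}\le(1+\theta/\mu)^t\,\mathbb E\min\{2,Z_r(\mathbf S)\}.$$

*Proof.* Let $f\ge0$ be concave with $f(0)=0$. Then $f(K+\sigma)\le f(K)+\sigma f(K+1)/(K+1)$. As $f(k)/k$ is nonincreasing,
$$\mathbb E\frac{f(K+1)}{K+1}\le\mathbb E\frac{f(K'+1)}{K'+1}=\frac{\mathbb Ef(K)}\mu.$$
Thus $\mathbb Ef(K+\sigma)\le(1+\theta/\mu)\mathbb Ef(K)$. Apply this to one coordinate at a time, conditioning on the others. ∎

The first part of the following claim is known; see, e.g., [11] for binary words.

**Claim 3.** *Suppose that distinct words $x,z$ of equal length have two distinct common subsequences of length $|x|-1$. Then $x=uwv$ and $z=u\bar wv$ with $w$ alternating. The only such subsequences are $y^{(1)}$ and $y^{(2)}$, obtained from $x$ by deleting the first and the last symbol of $w$, respectively. For independent uniform $u,v$, in the limit $|u|,|v|\to\infty$,*
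$$\sum_wq^{-|w|}\sum_{\mathbf y}\mathbb E\min\{\mathsf{Emb}(uwv;\mathbf y),\mathsf{Emb}(u\bar wv;\mathbf y)\}=A_t,$$
*where $\mathbf y$ ranges over the nonconstant vectors in $\{y^{(1)},y^{(2)}\}^t$.*

*Proof.* Write $x=uwv$ and $z=uw'v$, where $w,w'$ have length $m$ and differ in their first and in their last symbols. To obtain a common subsequence, one deletion must be at or before position $|u|+1$, and the other at or after $|u|+m$. So the subsequence is $uw_{[2,m]}v=uw'_{[1,m-1]}v$ or $uw_{[1,m-1]}v=uw'_{[2,m]}v$. If both occur and are distinct, then $w$ is alternating and $w'=\bar w$.

Put $e_i=\mathsf{Emb}(x;y^{(i)})$ and $\bar e_i=\mathsf{Emb}(z;y^{(i)})$. Then $e_1,\bar e_2$ are the lengths of the runs through position $|u|+1$ in $x$ and $z$, so one of them is $1$. The same holds for $e_2,\bar e_1$ at position $|u|+m$. Therefore
$$\min\{e_1^ke_2^{t-k},\bar e_1^k\bar e_2^{t-k}\}=\min\{e_1,\bar e_1\}^k+\min\{e_2,\bar e_2\}^{t-k}-1.$$
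Both minima on the right have the limiting law of $M$, and $\sum_wq^{-|w|}=1$. ∎

Call an interval $I$ *repetitive* if there is a strictly increasing map $f$, from at least $0.95|I|$ of its positions into $I$, with $f(i)\neq i$ and $X_{f(i)}=X_i$ throughout.

**Claim 4.** *An interval of length $\ell$ is repetitive with probability at most $e^{-\ell/4}$.*

*Proof.* The map is determined by its domain and range, so the entropy bound leaves at most $2^{0.58\ell}$ choices. The edges $\{i,f(i)\}$ form a forest. Hence the equalities hold with probability at most $2^{-0.95\ell}$. ∎

Let $y\preceq s$, where $s$ does not end in the symbol $a$. The *spill* $\mathrm{sp}(y,s,a)$ is the largest $k$ with $ya^k\preceq s$. It counts the symbols of a following run of $a$'s that a greedy embedding could wrongly place in $s$. The spill cannot decrease if a word is prepended to $s$ and a subsequence of that word is prepended to $y$.

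**Lemma 5.** *Let $|s|\le H$ and $2\le r_0\le1/(2p)$. Let $G$ be a set of positions such that every run of $s$ meeting $G$ has at least $r_0$ positions outside $G$. Obtain $y$ by deleting $G$, and every other position independently with probability $p$. If $F=|s|-|y|$, then*
$$\mathbb E\,\mathrm{sp}(y,s,a)\le2p|G|+4p^2H+H^2\Pr(F\ge r_0/2).$$

*Proof.* Let run $i$ of $sa$ have symbol $b_i$, length $r_i$, first position $k_i$, and $F_i$ deletions. Embed $y$ greedily from the left. Let $T_i$ be the position following the image of the survivors of the runs before run $i$, with $T_i=1$ if there are none. Let $T_i^*$ be the first position at or after $T_i$ that holds $b_i$. Then $T_i\le T_i^*\le k_i$. Put
$$o_i=k_i-T_i^*,\qquad d_i=T_i^*-T_i,\qquad\Phi_i=o_i+2pd_i.$$
We have $\Phi_1=0$ and $o_i\le F$. The spill is at most the value of $o_i$ at the final run $a$. We bound $\mathbb E[\Phi_{i+1}-o_i]$ by splitting into two events.

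*Run $i$ is entirely deleted.* Then $o_{i+1}+d_{i+1}=o_i+d_i+r_i$. If $r_i\ge2$, this event has probability at most $p^2$. If $r_i=1$, it has probability $p$, and there are two possibilities. When $d_i\ge1$, we get $\Phi_{i+1}-o_i\le2d_i$. When $d_i=0$, position $T_i$ holds $b_i\ne b_{i+1}$, so $d_{i+1}\ge1$ and $\Phi_{i+1}-o_i\le2p$. In every case the event contributes at most $2p\,\mathbb Ed_i+2p^2r_i$.

*Run $i$ has a survivor.* Then $o_{i+1}+d_{i+1}\le o_i+F_i$, so
$$\Phi_{i+1}-o_i\le(1-2p)(o_{i+1}-o_i)+2pF_i.$$
Condition on the earlier runs.

- If $r_i<r_0$ and the $r_i$ positions starting at $T_i^*$ all hold $b_i$, then $T_{i+1}^*\ge T_i^*+r_i$. Thus $o_{i+1}\le o_i$.
- If $r_i<r_0$ and they do not, then $F_i=0$ forces the embedding to skip a position, so $o_{i+1}\le o_i-1$. The difference $o_{i+1}-o_i$ therefore contributes at most $\mathbb EF_i-\Pr(F_i=0)\le2r_ip-1\le0$.
- If $r_i\ge r_0$ and $F<r_0/2$, the run has more than $o_i$ survivors. Then $T_{i+1}>k_i$ and $o_{i+1}=0$. If $F\ge r_0/2$, use $o_{i+1}\le H$.

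Altogether, $\mathbb E[\Phi_{i+1}-\Phi_i]\le2p^2r_i+2p\,\mathbb EF_i+H\Pr(F\ge r_0/2)$. Sum over the runs and use $\mathbb EF\le|G|+pH$. ∎

## IV. A Lower Bound for Every Decoder

This section needs no upper bound on $t$.

**Lemma 6.** $\liminf_n\mathsf{P_{err}}(n,q,p,t)\ge(1-o(1))(1+\kappa_t)\mathsf{P_{run}}$.

*Proof.* We construct $X'$ such that $(X',\mathbf Y)$ has the law of $(X,\mathbf Y)$. By the triangle inequality, every decoder then has expected distance at least $\frac12\mathbb E\,d_L(X,X')$. Let $W=\lceil10\Lambda\rceil$ and $L=W^2$, and write $\mathrm{wt}(x,\mathbf y)=q^{-|x|}\prod_j\Pr(y_j\mid x)$.

*Switches.* A switch is a tuple $(b,x,x',b',\mathbf y)$, with symbols $b,b'$ and $|x|,|x'|\le W$, of one of three kinds.

- A *shortening* has $x=a^r$, $x'=a^{r-1}$, $r\ge1$, and $b,b'\ne a$.
- A *lengthening* is a shortening with $x$ and $x'$ exchanged.
- A *swap* has $x=uwv$, $x'=u\bar wv$, and $\mathbf y$ as in Claim 3. Here $u,v$ are nonempty constant words whose symbols differ from $b,b'$, respectively. Swaps are used only when $t$ is constant.

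The *weight* of a switch is $\min\{\mathrm{wt}(x,\mathbf y),\mathrm{wt}(x',\mathbf y)\}$. The switch *occurs* wherever $X$ contains $bxb'$ and the channels turn this copy of $x$, called the *core*, into $\mathbf y$. Mark each occurrence independently, with probability equal to its weight divided by $\mathrm{wt}(x,\mathbf y)$.

By (1), marked shortenings and marked lengthenings each have rate $\sum_{r\le W}\nu_r\phi_r=(1-o(1))\mathsf{P_{run}}$. By Claim 3, marked swaps have rate $(\kappa_t-o(1))\mathsf{P_{run}}$. This is also true when $t\to\infty$, since then $\kappa_t\to0$.

*Cells.* Place a wall after each position independently with probability $1/L$. The walls divide $X$ into cells. We claim that pairs of marks in a common cell have rate $o(\mathsf{P_{run}})$.

Two specified switches with disjoint cores are both marked with probability at most the product of their weights. The weights sum to $O(\mathsf{P_{run}})$, so such pairs have rate $O(L\mathsf{P_{run}^2})=o(\mathsf{P_{run}})$.

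Now suppose that the cores overlap. If $t\to\infty$, the marks shorten and lengthen the same run. By (3) and (4), their rate is at most $\sum_{r<W}\nu_r\alpha_{r+1}^t=o(\mathsf{P_{run}})$. If $t$ is constant, a lengthening is marked with probability at most $(Wp)^t$, and every other mark needs a deletion in each channel. Moreover, $t$ given deletions support at most one shortening or swap, because the one or two runs containing them determine it. So the rate is at most $W^{O(1)}p^{t+1}=o(\mathsf{P_{run}})$. This proves the claim.

*The coupling.* A *column* is a symbol together with its $t$ deletion indicators. A *state* $\tau$ consists of a switch and two lists of at least $W$ columns, the *margins*. The left margin ends in the symbol $b$ and the right margin begins with $b'$. A cell is in state $\tau$ if it consists of these margins around an occurrence of this switch, and this is the only marked occurrence contained in the cell.

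Let $\pi(\tau)$ be the probability of this event for a cell of the appropriate length. Let $\pi_0(\tau)$ be the same probability with further marks allowed. Exchanging $x$ and $x'$ gives a state $\bar\tau$ with $\pi_0(\bar\tau)=\pi_0(\tau)$. Declare a cell in state $\tau$ *active* with probability $\min\{\pi(\tau),\pi(\bar\tau)\}/\pi(\tau)$. The last cell is never active.

Only an $O(W/L)$ fraction of the marks have a wall within distance $W$ of the core. Also,
$$\pi_0(\tau)-\min\{\pi(\tau),\pi(\bar\tau)\}\le(\pi_0-\pi)(\tau)+(\pi_0-\pi)(\bar\tau),$$
and the rates of cells whose lengths differ by one are within a factor of two. By the claim, active cells of each kind have the rate of the corresponding marks, up to $o(\mathsf{P_{run}})$. The cells form a renewal process, so their counts divided by $n$ converge in $L^1$ to these rates.

Let $N_-$ and $N_+$ count the active shortenings and lengthenings. Choose $\min\{N_-,N_+\}$ cells of each of these two kinds uniformly. Replace $\tau$ by $\bar\tau$ in the chosen cells and in all active swaps, and call the resulting word $X'$. This preserves $n$, $\mathbf Y$, $N_\pm$, and the number of cells.

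Record the state of each active cell and the columns of each inactive cell. The probability of a record is a product over its cells, times a factor depending only on $n$ and the number of cells. An active cell contributes $\min\{\pi(\tau),\pi(\bar\tau)\}$, so the replacement preserves this probability. It is also exactly as likely as its reverse. Hence $(X',\mathbf Y)$ has the required law.

*The distance.* The natural alignment of $X$ and $X'$ leaves at most one symbol of each word unmatched per changed cell. Fix an optimal alignment, and call a position of $X$ *pinned* if both alignments match it to the same position.

Consider a maximal unpinned interval of length $\ell\ge W$. It involves $k\le\ell/W+2$ changes, so the optimal alignment has at least $\ell-k$ pairs there. Discard the at most $k$ pairs that use new symbols of $X'$, and compose with the natural alignment. This shows that the interval is repetitive.

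By Claim 4, positions in such intervals have rate $O(We^{-W/4})=o(\mathsf{P_{run}})$. A changed cell without such a position has a pinned position in each margin. Between these two positions the optimal alignment pays at least $1$, and at least $2$ for a swap. Thus $\liminf_n\frac1n\mathbb E\,d_L(X,X')\ge(2+2\kappa_t-o(1))\mathsf{P_{run}}$. ∎

## V. Few Deletion Channels

Fix $\eta\in(0,1)$ and assume $t\le p^{-1+\eta}$. The decoder $\mathcal D_{\mathsf{SCS}}$ outputs a shortest common supersequence $\hat X$ of $\mathbf Y$ that maximizes $\mathsf{Emb}(\hat X;\mathbf Y)$. Ties are broken lexicographically.

Call $i$ a *separator* if there is an $i'$ such that every embedding of every $Y_j$ in $\hat X$ sends exactly $n_j(i)$ symbols into the first $i'$ positions. Both $0$ and $n$ are separators. Any choice of $t$ embeddings covers $\hat X$, because $\hat X$ is shortest. Hence $i'$ is unique and monotone in $i$.

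Two separators delimit subwords $x$ of $X$, $z$ of $\hat X$, and $\mathbf y$ of $\mathbf Y$. The embedding numbers in $\hat X$ factor at separators, and embedding numbers are supermultiplicative under concatenation. Replacing $z$ by a better word would therefore improve $\hat X$, so
$$z=\mathcal D_{\mathsf{SCS}}(\mathbf y).\tag{6}$$
In particular $|z|\le|x|$. A *piece* is an interval between consecutive separators.

**Lemma 7.** *A given interval of length $\ell\ge C$ is a piece with probability at most $e^{-c\ell}$.*

*Proof.* Let $b=1/(10\ln(1/p))$, and let $D$ be the total number of deletions in the interval. Then $\Pr(D>b\ell)\le(etp/b)^{b\ell}\le e^{-\eta\ell/20}$. Fix a deletion pattern with $D\le b\ell$.

If the interval is a piece, the leftmost embeddings of the $y_j$ in $z$ omit at most $D$ positions in total, and so do the rightmost ones. The number of possibilities for $|z|$ and these embeddings is at most $(\ell+1)(et/b)^{2b\ell}\le(\ell+1)e^{\ell/5}$.

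Each possibility defines $2t$ injective partial maps from the interval to the positions of $z$. A position at which all of them are defined and agree is a separator, since every embedding lies between the leftmost and the rightmost one. This can happen only at the last position.

Fix one map $f$. All but $3D+1$ positions $i$ survive every channel, are not last, and have $f(i)$ in the range of every map. For such an $i$, some map $f'$ has $f'(i)\ne f(i)$. Then $i^*=f'^{-1}(f(i))$ satisfies $i^*\ne i$ and $X_{i^*}=X_i$. These equalities have probability at most $2^{-(\ell-3D-1)/2}$. A union bound completes the proof, as $\frac12\ln2>\frac15$. ∎

**Lemma 8.** *For $2\le t\le p^{-1+\eta}$, the rate of $d_L(X,\hat X)$ is at most $(1+\kappa_t+o(1))\mathsf{P_{run}}$.*

*Proof.* We sum $d_L(x,z)$ over the pieces. Let $W=\lceil Ct\ln(1/p)\rceil$ with $C$ large, so that $Wp\to0$. Let $t_0=\sqrt{\ln(1/p)}$. Call a position *exceptional* if one of the following is found within distance $5W$ of it:

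- an end of $X$, or a piece or run longer than $W$;
- at least two deletions in every channel;
- more than $t$ deletions in total, in the case $t\le t_0$.

The first two conditions have rates $O(Wp^{3t})$ and at most $(11Wp)^{2t}$. The third has rate at most $(CWp)^{t+1}$. Since $\mathsf{P_{run}}\ge(ctp)^t$ by (2), each rate is $o(\mathsf{P_{run}}/W)$. Pieces containing an exceptional position therefore contribute $o(\mathsf{P_{run}})$.

Consider any other piece with $z\ne x$. Every channel has a deletion in it, and some channel has exactly one. So either $z$ is $x$ with one run shortened by one symbol, or $|z|=|x|$ and $d_L(x,z)=2$.

*Shortened runs.* Write $x=ua^kv$ and $z=ua^{k-1}v$, where $a^k$ is a run of $x$. Charge the piece to the run of $X$ containing $a^k$. No run is charged twice, since the pieces involved would then be exceptional.

Suppose a channel has no deletion in this run, and let $y_u,y_v$ be its outputs on $u,v$. Then $y_ua^ky_v\preceq z$, so $y_ua\preceq u$ or $ay_v\preceq v$. Thus the $W$ symbols before the run, or the reversal of the $W$ symbols after it, have positive spill. Lemma 5, with $G=\emptyset$ and $r_0=\lfloor1/(2p)\rfloor>2W$, bounds the probability of this by $8Wp^2$.

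For $r\le W$ we have $g_{r+1}-g_r\ge p/2$. By convexity and Claim 1(a), the rate of charged runs is at most
$$\sum_{r\le W}\nu_r(g_r+8Wp^2)^t\le\sum_{r\le W}\nu_r\big(g_r^t+16Wp\,g_{r+1}^t\big)\le(1+o(1))\mathsf{P_{run}}.$$

*Equal lengths, $t\le t_0$.* Each channel has exactly one deletion in the piece and none nearby. The neighboring pieces are therefore decoded correctly. Add them until more than $W$ symbols have been gained on each side.

By (6), the enlarged $x$ is a shortest common supersequence, so the $y_j$ are not all equal. Claim 3 gives $x=uwv$ and $z=u\bar wv$, and the runs that determine the embedding numbers lie inside the enlarged piece. For each unordered pair $\{uwv,u\bar wv\}$ and each $\mathbf y$, only the word that the decoder ranks lower can produce an error. By Claim 3 these errors have rate at most $\frac12A_tp^t$. They contribute at most $A_tp^t=(\kappa_t+o(1))\mathsf{P_{run}}$.

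*Equal lengths, $t>t_0$.* For given $x$ there are at most $qW^2$ candidates $z$. By the Bhattacharyya bound, $\mathsf{Emb}(z;\mathbf y)\ge\mathsf{Emb}(x;\mathbf y)$ has probability at most
$$\Big(\sum_y\sqrt{\Pr(y\mid x)\Pr(y\mid z)}\Big)^t\le\big(pJ+(Wp)^2\big)^t,\qquad J=\sum_{|y|=|x|-1}\sqrt{\mathsf{Emb}(x;y)\mathsf{Emb}(z;y)}.$$

Let $m$ be the total length of the three longest runs of $x$, or of all its runs if there are fewer. We claim that $J\le(m+4)/2$. Suppose first that there is one common $y$, with embedding numbers $e,e'$. Since $x\ne z$, the word $y$ has disjoint constant intervals of lengths $e-1$ and $e'-1$. In $x$ they meet at most three runs, so $e+e'\le m+2$. If there are two common subsequences, the four embedding numbers in Claim 3 sum to at most $m+4$. In both cases the claim follows from the inequality of arithmetic and geometric means.

A given value of $m$ has probability at most $(W+1)^6q^{3-m}$. The total contribution is thus at most
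$$W^{O(1)}\max_m q^{-m}\Big(\frac p2(m+4+2W^2p)\Big)^t\le W^{O(1)}q^{2W^2p}\,2^{-t}\Big(\frac{tp}{e\ln q}\Big)^t.$$
Here $\ln W=o(t)$ and $W^2p=o(t)$. By (5), the bound is $o(\mathsf{P_{run}})$. ∎

## VI. Many Deletion Channels

Fix $\varepsilon\in(0,1)$, and put $\zeta=\varepsilon/10$ and $\eta=\zeta/(200\ln q)$. In this section $p^{-1+\eta}\le t\le p^{-3+\varepsilon}$. By (2),
$$p^{-1/2}\le\Lambda\le\min\{Cp^{-2+5\zeta},\ 2\eta t\ln(1/p)\}.\tag{7}$$
Set
$$r_0=\lceil p^{-1+\zeta}\rceil,\qquad h=\lceil\Lambda\rceil,\qquad W=100qh,\qquad N=q^{9h}.$$
A word has a *$k$-step at $i$* if its $k$ symbols ending at position $i$ are zeros and the next $k$ symbols are ones.

Fix $\gamma\in(0,1]$, and let $U$ be uniform on $[1,1+\gamma]$, independently of everything else. The decoder has three stages.

**Stage 1: cutting.** For each $j\ge2$, fix a maximum alignment of $Y_1$ and $Y_j$, that is, a longest common subsequence with its embeddings. A *cut* is a vector $(k_1,\dots,k_t)$ with two properties:

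- Each $Y_j$ has a $2h$-step at $k_j$, and no $h$-step at any other position within distance $12W$.
- For each $j\ge2$, the alignment has a pair within distance $W$ of $(k_1,k_j)$ in both coordinates.

Keep one cut for each possible value of $k_1$, and order the cuts by $k_1$. Split the outputs at the cuts into *blocks* $(y_1,\dots,y_t)$, regarding a reversed interval as empty. The blocks are decoded separately and the results are concatenated.

**Stage 2: finding the runs.** Start with the empty word $\tilde x$. Remove from each $y_j$ its longest prefix that is a subsequence of $\tilde x$. Stop if more than half of the remainders are empty. Otherwise let $a$ be the first symbol of more than half of them, and abort if there is no such symbol. Let $m$ be the lower median of the numbers of leading $a$'s in the remainders. Append $\lfloor(1+1/r_0)m\rfloor$ copies of $a$ to $\tilde x$, and repeat.

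**Stage 3: estimating the lengths.** For each run appended in Stage 2, with median $m$, output a run of the same symbol and of length $\hat r$. If $m<r_0$, let $\hat r=m$. Otherwise let $\tilde u,\tilde v$ be the parts of $\tilde x$ before and after the run. Subtract from $|y_j|$ the lengths of its longest prefix embeddable in $\tilde u$ and its longest suffix embeddable in $\tilde v$. Let $\hat S_j$ be the positive part of the result. Then $\hat r$ is the largest integer $k\in[m,2m]$ with $Z_k(\hat{\mathbf S})\le U$, or $m$ if there is none.

If a block aborts, or its output is longer than $3|y_1|$, the decoder outputs $y_1$ for that block.

For the analysis, let $u^+$ be obtained from $u$ by inserting an extra copy after every $r_0$-th symbol of each run. For a run of $X$, write $X=ua^rv$. Let $\sigma_j$ be the sum of $\mathrm{sp}(y_u,u^+,a)$ and the mirror-image quantity for $v$, where $y_u$ is the output of channel $j$ on $u$. Given $X$, the $\sigma_j$ are independent, identically distributed, and independent of $\mathbf S$. Let $\theta=\mathbb E[\sigma_1\mid X]$.

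**Lemma 9.** *Condition on the position, symbol, and length of a run. For $\ln^2(1/p)\le H\le p^{-2+4\zeta}$, we have $\Pr(\theta>p^{2-\zeta}H)\le e^{-cH}$.*

*Proof.* We treat the left side; the right side is symmetric. The word $u$ is uniform subject to not ending in $a$, and this condition at most doubles probabilities. Put $H'=\lfloor H/100\rfloor$. Let $u'$ be the shortest suffix of $u$ that consists of whole runs and has length at least $H'$, or $u$ itself if $|u|<H'$. Except with probability $2q^{-H'}$, we have $|u'|\le2H'$.

In that case apply Lemma 5 to $(u')^+$, with $G$ the set of inserted copies. Here $|G|\le2H'/r_0=o(r_0)$ and $pH'=o(r_0)$, so $\Pr(F\ge r_0/2)\le e^{-r_0/4}$. The expected spill in $(u')^+$ is therefore at most $21p^{2-\zeta}H'$.

Suppose that the spill $k$ in $u^+$ exceeds the spill in $(u')^+$. Let $s$ be the shortest suffix of $u^+$ whose survivors, followed by $a^k$, embed in $s$. It contains $\ell\ge H'$ positions of $u$ and at most $\ell/r_0+1\le\ell/40$ inserted copies. In particular $k\le2\ell$.

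The embedding moves every survivor strictly to the left, since otherwise the suffix following that survivor would also work. So either more than $\ell/40$ of the last $\ell$ positions of $u$ are deleted, or these positions form a repetitive interval. Call this event $\mathcal B_\ell$. Its probability is at most $2^\ell p^{\ell/40}+2e^{-\ell/4}$.

Thus $\sum_{\ell\ge H'}2\ell\Pr(\mathcal B_\ell\mid u)$ has mean at most $e^{-2cH}$. By Markov's inequality, it is at most $e^{-cH}\le p^2$ except with probability $e^{-cH}$. Adding the bounds for the two sides and decreasing $c$ proves the lemma. ∎

We need three more notions.

- Channel $j$ is *reliable* for a run if $\sigma_j=0$, $K_j\le r/(r_0+1)$, and the first symbols of this run and of the next run (if any) survive.
- A channel is *clean* on an interval if, for every multiple $i$ of $h$ in the interval, it retains position $i$ and the positions bordering the run that contains $i$.
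- A position $\xi$ is *clear* if $X$ has a $4h$-step at $\xi$, and no output of $X_{(\xi-30W,\xi+30W]}$ has an $h$-step except at the boundary corresponding to $\xi$.

An interval is *bad* if it is of one of the following types.

1. It has length at least $W$ and is repetitive.
2. It has length at least $h$, and some channel deletes more than $1/40$ of it.
3. It has length $20W$, and no channel is clean on it.
4. It is a run with $\theta>p^{3\zeta}$, or with at least $t/2$ unreliable channels.
5. It has length $N$ and contains no clear position.

**Lemma 10.** *A given position lies in a bad interval with probability $O(N^{-2})$.*

*Proof.* Types 1, 2, and 3 have probabilities at most $O(We^{-W/4})$, $t\sum_{\ell\ge h}\ell2^\ell p^{\ell/40}$, and $20W(Cp)^t$, respectively.

For type 4, Lemma 9 gives $\Pr(\theta>p^{3\zeta})\le\exp(-cp^{-2+4\zeta})$. Given $X$ with $\theta\le p^{3\zeta}$, the channels are unreliable independently, each with probability at most $\theta+p(r_0+1)+2p\le3p^\zeta$. At least half are unreliable with probability at most $2^t(3p^\zeta)^{t/2}\le p^{\zeta t/3}$.

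For type 5, condition on a $4h$-step at $\xi$. Any other $h$-step in an output of the window requires $h$ equal consecutive symbols in the output of one of the two flanks of the step. These outputs are uniform given their lengths. So $\xi$ is clear with probability at least $q^{-8h}(1-CWtq^{-h})\ge q^{-8h}/2$. Disjoint windows are independent, so type 5 has probability at most $N\exp(-q^h/(130W))$.

By (7) and the choice of $\eta$, all these bounds are $O(q^{-18h})$. ∎

Call a position $i$ *good* if $[i-2N,i+2N]$ lies in $[1,n]$ and meets no bad interval. By Lemma 10, the other positions have rate $O(1/N)=o(\mathsf{P_{run}})$.

**Lemma 11.** *Every good position $i$ lies in an interval $(\xi,\xi']\subseteq[i-N,i+N]$, of length at least $4h$ and consisting of whole runs, whose $t$ outputs form one block of Stage 1.*

*Proof.* Call a position *pinned* for $j$ if it survives channels $1$ and $j$, and the fixed alignment matches its two copies. On a maximal unpinned interval, the alignment has at least as many pairs as there are positions surviving both channels, since otherwise it could be enlarged. If this interval has length at least $W$, it is therefore bad of type 1 or 2.

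Hence, near $i$, every $W$ consecutive positions include a pinned one, and aligned symbols originate at most $W$ apart. As type 2 is absent, any $k\ge h$ consecutive output symbols in the windows considered below originate in at most $2k$ consecutive positions.

Consider a cut whose symbol $k_1$ of $Y_1$ originates at a position $i_1$ within $N+W$ of $i$. By these observations, all its $2h$-steps originate within $6W$ of $i_1$. Some channel is clean there.

In that channel, the source span of the $2h$ zeros contains a multiple of $h$. This position and the borders of its run survive, so all these zeros come from one run. The same is true of the ones. The two runs are adjacent, because the right border of the first survives. Thus $X$ has a $2h$-step at some $\xi$ within $6W$ of $i_1$.

As type 2 is absent, every $Y_j$ has an $h$-step at $n_j(\xi)$, and this is within $12W$ of $k_j$. The definition of a cut forces $k_j=n_j(\xi)$ for all $j$.

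Conversely, the same observations show that $(n_j(\xi))_j$ is a cut for every clear $\xi$ within $N$ of $i$. Such positions exist on both sides of $i$. Finally, distinct $2h$-steps are at least $4h$ apart and give distinct values of $n_1(\xi)$. The lemma follows. ∎

Call the blocks given by Lemma 11 *good*.

**Lemma 12.** *In a good block, Stage 2 finds the correct sequence of run symbols. For a run of length $r$, its median satisfies $m\le r\le(1+1/r_0)m$. If $m<r_0$, then $\hat r=r$. Otherwise $S_j-\sigma_j\le\hat S_j\le S_j$ for every $j$.*

*Proof.* Let $u$ be the part of the block before the current run $a^r$. Suppose inductively that the word $\tilde u$ built so far satisfies $u\preceq\tilde u\preceq u^+$. For a reliable channel, $y_u\preceq\tilde u$, while $y_ua\not\preceq\tilde u$ by monotonicity of the spill. Its remainder therefore starts with exactly $S_j$ copies of $a$, and $r/(1+1/r_0)\le S_j\le r$.

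More than half of the channels are reliable. So the symbol is correct and $m$ lies in this range. The appended length is between $r$ and $r+\lfloor r/r_0\rfloor$, which continues the induction. After the last run all remainders are empty. If $m<r_0$, the bounds force $m=r$.

Now consider any channel in Stage 3, and let $v$ be the part of the block after the run. Since $u\preceq\tilde u$ and $v\preceq\tilde v$, we have $\hat S_j\le S_j$. If $\sigma_j<S_j$, then $\tilde u\preceq u^+$ and $\tilde v\preceq v^+$ show that the prefix and suffix together absorb at most $\sigma_j$ symbols of the run. If $\sigma_j\ge S_j$, the lower bound follows from $\hat S_j\ge0$. ∎

**Lemma 13.** *For $p^{-1+\eta}\le t\le p^{-3+\varepsilon}$, the distance between $X$ and the decoder's output has rate at most $(1+\gamma+o(1))\mathsf{P_{run}}$.*

*Proof.* By the cap on output lengths, the cost outside good blocks is at most four times the number of positions outside them. Its rate is $o(\mathsf{P_{run}})$.

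Inside good blocks, the cost is at most the sum of $|\hat r-r|$ over the runs with $m\ge r_0$. These runs have $r_0\le r\le W$, because a longer run is repetitive. They also have $\theta\le p^{3\zeta}$ and $r\in[m,2m]$, so $|\hat r-r|\le W$.

Write $Z_k=Z_k(\mathbf S)$ and $\bar Z_k=Z_k(\mathbf S-\boldsymbol\sigma)$. By Lemma 12, $Z_k\le Z_k(\hat{\mathbf S})\le\bar Z_k$. Also, $Z_k$ is nondecreasing in $k$. For $i=1,2$, the inequality $\hat r\le r-i$ therefore implies $\bar Z_{r-i+1}>U$, and $\hat r\ge r+i$ implies $Z_{r+i}\le U$. Since $1\le U\le2$,
$$|\hat r-r|\le\mathbf 1\{Z_r>U\}+\mathbf 1\{Z_{r+1}\le U\}+\mathbf 1\{Z_r\le U<\bar Z_r\}+W\bar Z_{r-1}+\frac{2W}{Z_{r+2}}.\tag{8}$$
The right side does not depend on the cuts. We sum it over all runs of $X$ with $r_0\le r\le W$ and $\theta\le p^{3\zeta}$.

By (1), the first two terms contribute at most
$$\sum_r\nu_r\,\mathbb E\big[\mathbf 1\{Z_r>U\}+Z_r\mathbf 1\{Z_r\le U\}\big]\le(1+\gamma)\mathsf{P_{run}}.$$

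For the other terms, put $\chi=t/(1+\mu)$ and $\Gamma=\exp(8p^{-2\zeta}\theta\chi)$. We first show that
$$\sum_{r=r_0}^W\nu_r\phi_r\,\mathbb E\big[(\Gamma-1)\mathbf 1\{\theta\le p^{3\zeta}\}\big]=o(\mathsf{P_{run}}),\tag{9}$$
uniformly in the position of the run. If $\chi>60\Lambda$, Claim 1(b) gives
$$\phi_r\Gamma\le\sqrt q\exp(-\chi/20+8p^\zeta\chi)\le\sqrt q\,e^{-2\Lambda}.$$
If $\chi\le60\Lambda$, let $\Theta=\theta/p^{2-\zeta}\le p^{-2+4\zeta}$. By (7), $\Gamma\le\exp(Cp^{2\zeta}\Theta)$. The exponential tail in Lemma 9 then shows that the expectation in (9) is $o(1)$, uniformly in $r$. This proves (9).

Since $\mu\ge p^\zeta$ and $\mu'\ge\mu/2$, both $\theta/\mu$ and $\theta/(\mu'\beta_r)$ are at most $8p^{-2\zeta}\theta/(1+\mu)$. Averaging over $U$ and applying Claim 2 gives
$$\Pr(Z_r\le U<\bar Z_r\mid X)\le\frac1\gamma\,\mathbb E\big[\min\{2,\bar Z_r\}-\min\{2,Z_r\}\mid X\big]\le\frac2\gamma\,\phi_r(\Gamma-1).$$
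By (9), the third term of (8) contributes $o(\mathsf{P_{run}})$.

Finally, $(K+\sigma-1)_+\le(K-1)_++\sigma$. Together with Claim 1(a),(c), and with (3) and (4), this gives
$$\mathbb E[\bar Z_{r-1}\mid X]\le q(\alpha_r+\theta/\mu')^t\le2q\,\phi_r\Gamma\Delta,\qquad\mathbb E[1/Z_{r+2}]\le\phi_{r+2}\Delta.$$
By (9), the last two terms of (8) contribute $O(W\Delta\,\mathsf{P_{run}})$. By (3) and (7), $W\Delta\to0$. ∎

## VII. The Optimal Error Probability

The preceding sections combine to give the main result.

**Theorem 14.** *Fix $q\ge2$ and $\varepsilon\in(0,1)$. As $p\to0$, uniformly over the integers $2\le t\le p^{-3+\varepsilon}$, both the lower and the upper limit of $\mathsf{P_{err}}(n,q,p,t)$ as $n\to\infty$ equal*
$$(1+o(1))\,(1+\kappa_t)\,\mathsf{P_{run}}.$$
*For every fixed $\eta\in(0,1)$, the decoder $\mathcal D_{\mathsf{SCS}}$ attains this value when $t\le p^{-1+\eta}$.*

*Proof.* Lemma 6 gives the lower bound. Lemmas 8 and 13 give the upper bound, because $\gamma$ is arbitrary and some fixed value of $U$ performs at least as well as the random one. Every sequence of admissible pairs $(p,t)$ with $p\to0$ has a subsequence covered by these lemmas, which proves uniformity. ∎

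To evaluate the formula, let $P_0$ be the Poisson law of mean $\mu$, and let $P_1(k)=P_0(k-1)$. Their Chernoff information is
$$\mathsf{Ch}(\mu)=-\min_{0\le s\le1}\ln\sum_{k\ge1}P_0(k)^{1-s}P_1(k)^s.$$

**Theorem 15.** *Under the assumptions of Theorem 14, let $\mathsf P$ denote either of the two limits.*

- *(a) If $t$ is constant, then $\mathsf P=(A_t+B_t+o(1))p^t$. For $t=2$,*
$$\mathsf P=\Big(\frac{3q-1}{q-1}+\frac4{q^2-1}+o(1)\Big)p^2.$$
- *(b) If $t\to\infty$ and $tp\to0$, then $\mathsf P=\big((1+o(1))\,tp/(e\ln q)\big)^t$.*
- *(c) If $tp\to\lambda\in(0,\infty)$, then $-\frac1t\ln\mathsf P\to\inf_{\mu>0}\{\mu\ln q/\lambda+\mathsf{Ch}(\mu)\}$.*
- *(d) If $tp\to\infty$, then*
$$\mathsf P=\exp\Big(-(1+o(1))\sqrt{\frac{t\ln q}{2p}}\Big).$$

*Proof.* Part (a) follows from $\mathsf{P_{run}}=(1+o(1))B_tp^t$, with $B_2=\frac{q+1}{q-1}$ and $A_2=2+\frac4{q^2-1}$. In the other parts $\kappa_t\to0$, and (b) is (5).

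For (c), suppose that $rp\to\mu\in(0,\infty)$. The inequality $\min\{1,z\}\le z^s$ for $0<s\le1$ gives $\phi_r\le e^{-t(\mathsf{Ch}(\mu)-o(1))}$. For the reverse bound, let $Q$ be a finitely supported law on the positive integers. By the method of types [12, Ch. 11], the vectors $(K_j)$ of a type tending to $Q$ contribute
$$\exp\big(-t\max\{D(Q\|P_0),D(Q\|P_1)\}-o(t)\big)$$
to $\phi_r$. By the minimax theorem, the infimum of this maximum over $Q$ is $\mathsf{Ch}(\mu)$. Hence $-\frac1t\ln(\nu_r\phi_r)\to\mu\ln q/\lambda+\mathsf{Ch}(\mu)$. Small values of $\mu$ are negligible because $\phi_r\le\mu^t$, and large values because $\nu_r$ decays geometrically. Only $O(t)$ terms remain, which proves (c).

For (d), let $y=K/\mu-1$. As $\mu\to\infty$, we have $\mathbb Ey=0$, $\mathbb Ey^2=(1-p)/\mu$, and $\mathbb E|y|^3=O(\mu^{-3/2})$. Thus
$$\rho=\mathbb E\sqrt{1+y}=1-\frac{1+o(1)}{8\mu},\qquad\phi_r\le\sqrt q\,\rho^t.$$
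Terms with bounded $\mu$ are negligible by Claim 1(b), since $t\gg\sqrt{t/p}$. So are terms with $r>C\sqrt{t/p}$. Hence
$$\Lambda\ge(1-o(1))\min_{r>0}\Big\{r\ln q+\frac t{8rp}\Big\}=(1-o(1))\sqrt{\frac{t\ln q}{2p}}.$$

For the reverse bound, take the integer $r$ nearest to the minimizer, so that $\mu\to\infty$ and $t/\mu\to\infty$. Tilt each $K_j$ by the density $\sqrt{K_j/\mu}/\rho$, and denote the new expectation by $\tilde{\mathbb E}$. Uniformly for $y>-1$,
$$\sqrt{1+y}\,\ln(1+y)=y+O(|y|^3),\qquad\sqrt{1+y}\,\ln^2(1+y)=O(y^2).$$
With $V=\prod_jK_j/\mu$, it follows that $\tilde{\mathbb E}|\ln V|=O(t\mu^{-3/2}+\sqrt{t/\mu})=o(t/\mu)$. By Jensen's inequality,
$$\phi_r\ge\mathbb E\min\{1,V\}=\rho^t\,\tilde{\mathbb E}e^{-|\ln V|/2}\ge\exp\Big(-(1+o(1))\frac t{8\mu}\Big).$$
The term $\nu_r\phi_r$ therefore gives the matching bound. ∎

The term $\frac4{q^2-1}$, absent from [1], arises because a deletion anywhere in a run at an end of an alternating sequence produces the same output. For binary words and two channels, the constant is $19/3$ rather than $5$.

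## VIII. Conclusion

For long uniformly random words and $p\to0$, we found the optimal error probability up to a factor $1+o(1)$ for all $2\le t\le p^{-3+\varepsilon}$. Within this range, as soon as $t\to\infty$, decoding is asymptotically no harder than estimating the length of each run separately. The following questions remain open.

1. Find the largest range of $t$ in which Theorem 14 holds. The lower bound needs no restriction on $t$.
2. Decide whether ML decoding attains the optimum when $tp$ does not tend to zero.
3. Determine the corresponding error probability for channels that also insert and substitute symbols.
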